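\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{The complexity of maximizing functions defined by monotone linkages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotone linkage function $\pi$ gives each feasible set $X$ of a set system the value $\min\pi(x,X)$, where $x$ runs over the extreme points of $X$, or over all of $X$. This is the standard representation of quasi-concave set functions. On convex geometries and semilattices it leads to a greedy maximization algorithm.

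We determine the oracle complexity of the maximization on \textit{every} set system. The least number of sets that have to be inspected equals the largest size of a free family of feasible sets, and one peeling algorithm attains it on all set systems. This characterizes the systems on which polynomially many calls suffice. They include new classes with polynomial time algorithms, but not all antimatroids.

On convex geometries we also count single values of $\pi$. Let $\Lambda$ be the largest sum of squared layer sizes in a peeling of a geometry on $n$ points. Every randomized algorithm needs $\Omega(\Lambda)$ values, and a new deterministic algorithm uses $O(\Lambda\log n)$. The classical greedy algorithm may use $\Omega(\Lambda\sqrt{n})$.
\end{abstract}

\section{Preliminaries}

Let $E$ be a set of $n$ elements, and let $\F\subseteq2^{E}$ be a family of \textit{feasible} sets. We look for a feasible set whose weakest element is as strong as possible, where the strength of an element can only grow with the set. Mullat \cite{Mullat} solved this problem for $\F=2^{E}$ by repeatedly deleting a weakest element; see also \cite{KMM}. His greedy rule, which computes $O(n^{2})$ strengths, was carried over to antimatroids and convex geometries \cite{EJC,KM03} and to semilattices \cite{KM08,MS}. It also underlies minimax scheduling \cite{BF,Lawler}, community search \cite{SG} and recent geometric algorithms \cite{Eppstein}. Kempner and Levit \cite{KL} proved that every quasi-concave function on an accessible chain system is an objective of this kind. They suggested that this might give efficient algorithms beyond matroids and antimatroids.

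In this work we find the exact oracle complexity of the problem on each set system (Theorem \ref{minmax}). We also give an algorithm that is nearly optimal on each convex geometry when strengths are counted one at a time (Theorems \ref{upper} and \ref{lower}). The converse results of \cite{BF,EJC} tell when one particular greedy algorithm is correct. Our lower bounds hold for all algorithms.

We use the terminology of \cite{KL}. Write $X\cup x$ and $X-x$ for adding and deleting an element. Put $\F^{+}=\F-\{\varnothing\}$, and assume that $\F^{+}\neq\varnothing$. The \textit{extreme points} of $X\in\F$ form the set $ex(X)=\{x\in X:X-x\in\F\}$.

\begin{definition}
A set system is accessible if $ex(X)\neq\varnothing$ for all $X\in\F^{+}$. It is a chain system if $ex(Y)\not\subseteq X$ for all feasible $X\subsetneq Y$. It has the heritage property if $ex(Y)\cap X\subseteq ex(X)$ for all feasible $X\subseteq Y$.
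\end{definition}

The \textit{convex geometries} are exactly the chain systems that contain $\varnothing$ and $E$ and have the heritage property \cite[Section 1]{KL}. They are accessible and closed under intersection. An \textit{antimatroid} is an accessible system closed under union; it is a chain system too.

The \textit{covers} of $T\subseteq E$ are the minimal feasible sets containing $T$. A function $F$ is \textit{quasi-concave} if $F(Z)\geq\min\{F(X),F(Y)\}$ whenever $X,Y$ are feasible and $Z$ is a cover of $X\cup Y$. In particular, the indicator function of one feasible set is quasi-concave.

A \textit{monotone linkage function} is a map $\pi:E\times2^{E}\rightarrow\mathbf{R}$ with $\pi(x,X)\leq\pi(x,Y)$ for $X\subseteq Y$. Fix an operator $c$ with $\varnothing\neq c(X)\subseteq X$ for $X\in\F^{+}$, and put
\begin{equation}
F_{\pi}(X)=\min_{x\in c(X)}\pi(x,X).
\end{equation}
Two choices of $c$ matter most. The choice $c=ex$, on an accessible system, is that of \cite{KL}. The choice $c(X)=X$ gives the quasi-concave functions on $2^{E}$, and then $\F$ is an arbitrary side constraint.

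\begin{definition}
The linkage problem is to find the maximum of $F_{\pi}$ on $\F^{+}$ and a set attaining it, where $\pi$ is given by an oracle. An evaluation returns one value $\pi(x,S)$. An inspection of $S$ returns $\pi(x,S)$ for all $x\in E$.
\end{definition}

The set $S$ need not be feasible. In the lower bounds for these two kinds of calls, the algorithm knows $\F$ and $c$ and has unlimited time. A randomized algorithm must be correct with probability at least $2/3$ for each $\pi$. Its cost is the largest expected number of calls.

\begin{definition}
A family $\A\subseteq\F^{+}$ is free if
\begin{equation}
c(Z)\not\subseteq\bigcup\{c(A):A\in\A,\ A\subsetneq Z\}\quad\text{for each }Z\in\F^{+}. \label{free}
\end{equation}
Let $h$ be the largest size of a free family. The width $w$ is the largest size of a free antichain.
\end{definition}

Subfamilies of a free family are free. Splitting a family by cardinality, we get
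\begin{equation}
w\leq h\leq nw. \label{hw}
\end{equation}

\begin{example}
\label{unions}Let $c(X)=X$. A subfamily of $\F^{+}$ is a free antichain exactly when no union of two or more of its members is feasible. So $w=1$ if and only if $\F$ is closed under union.
\end{example}

For extreme points the width is related to the notions of \cite{KL} as follows.

\begin{proposition}
\label{width}Let $(E,\F)$ be accessible and let $c=ex$.

(i) If the heritage property holds, then $w$ is the number of maximal feasible sets.

(ii) In a chain system the covers of any non-empty set form a free antichain.

(iii) A chain system with $E\in\F$ has $w=1$ if and only if it is a convex geometry.
\end{proposition}

\begin{proof}
By minimality, all extreme points of a cover of $T$ lie in $T$.

(i) The maximal feasible sets form a free antichain. If incomparable feasible sets $A,B$ lie in the same maximal set, then $A\cup B$ has a cover $Z$, and heritage gives $ex(Z)\subseteq ex(A)\cup ex(B)$. So a maximal set contains at most one member of a free antichain.

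(ii) A feasible set that properly contains a cover of $T$ has an extreme point outside that cover, and hence outside $T$. This gives (\ref{free}).

(iii) A convex geometry has $w=1$ by (i). Otherwise heritage fails, so there are feasible $A\subsetneq B$ and $x\in(ex(B)\cap A)-ex(A)$. The sets $A$ and $B-x$ are incomparable. We check (\ref{free}) for this pair. For $Z=B$ use the point $x$. If $Z\supsetneq B$, then $Z$ has an extreme point outside $B$. Any other $Z$ properly contains at most one of the two sets, and has an extreme point outside it.
\end{proof}

\begin{example}
\label{hard}Fix $z\in E$, and call $X$ feasible if $z\notin X$ or $|X|>n/2$. This is an antimatroid in which $\{z\}$ has $\binom{n-1}{\lfloor n/2\rfloor}$ covers. So $w=\Omega(2^{n}/\sqrt{n})$ for $c=ex$. Similarly, for the connected vertex sets of a graph, $w$ is at least the number of induced paths between any two given vertices.
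\end{example}

All convex geometries have the same width, and we need a finer parameter for them.

\begin{definition}
A layering of a convex geometry is an ordered partition $(B_{1},\dots,B_{p})$ of $E$ such that each set $X_{i}=B_{i}\cup\dots\cup B_{p}$ is feasible and $B_{i}\subseteq ex(X_{i})$. Let $\Lambda$ be the maximum of $\sum_{i}|B_{i}|^{2}$ over all layerings.
\end{definition}

Clearly $n\leq\Lambda\leq n^{2}$, and $\Lambda=n^{2}$ for $\F=2^{E}$.

\begin{example}
\label{broom}Attach $k=\lfloor\sqrt{n}\rfloor$ leaves to one end of a path with $n-k$ vertices. The vertex sets of subtrees, together with $\varnothing$, form a convex geometry. A layer has at most two vertices of the path, so $\Lambda\leq2k^{2}+4n\leq6n$. The greedy algorithm evaluates all extreme points at each step. If $\pi$ makes it peel the path first, it uses $\Omega(n^{3/2})$ evaluations.
\end{example}

\begin{proposition}
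\label{layers}Let $S_{1}\supseteq\dots\supseteq S_{p}$ be feasible sets of a convex geometry. Every partition $(B_{1},\dots,B_{p})$ of $E$ with $B_{i}\subseteq ex(S_{i})$ is a layering.
\end{proposition}

\begin{proof}
We have $X_{1}=E$ and $X_{i}\subseteq S_{i}$. If $X_{i}$ is feasible, heritage gives $B_{i}\subseteq ex(X_{i})$. Then $X_{i+1}=\bigcap_{x\in B_{i}}(X_{i}-x)$ is feasible as well.
\end{proof}

\section{Main results}

We begin with an arbitrary set system and an arbitrary operator $c$. Put
\[
K(x,Y)=\{X\in\F^{+}:x\in c(X),\ X\subseteq Y\}.
\]
The \textit{peeling algorithm} starts with $\mathcal{U}=\F^{+}$ and repeats the following steps until $\mathcal{U}$ is empty.

\begin{enumerate}
\item Choose any inclusion-maximal $Y\in\mathcal{U}$ and inspect it.
\item Choose $x\in c(Y)$ with $\pi(x,Y)=F_{\pi}(Y)$, and delete all members of $K(x,Y)$ from $\mathcal{U}$.
\end{enumerate}

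It returns the best inspected set. On a convex geometry with $c=ex$, step 2 leaves exactly the non-empty feasible subsets of $Y-x$. There the algorithm is the classical greedy one, and it inspects $n$ sets.

Discarding a cone below a maximal candidate is also the idea of Tuy's polyblock method \cite{Tuy}. The lower bound below is a sensitivity argument in the sense of \cite{Nisan}. The two bounds turn out to meet exactly.

\begin{theorem}
\label{minmax}On every set system the peeling algorithm solves the linkage problem with at most $h$ inspections. Every deterministic algorithm needs $h$ inspections in the worst case, and every randomized algorithm needs $h/3$.

The lower bounds hold even for deciding whether the maximum is $0$ or $1$, when $\pi$ takes only these values and $F_{\pi}$ is promised to be quasi-concave.
\end{theorem}

\begin{proof}
Let $(x_{j},Y_{j})$ be the pair chosen in iteration $j$. This iteration deletes $Y_{j}$, so the sets $Y_{j}$ are distinct and the algorithm stops. If $Z\in\F^{+}$ is deleted in iteration $j$, then $x_{j}\in c(Z)$ and $Z\subseteq Y_{j}$. Hence
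\[
F_{\pi}(Z)\leq\pi(x_{j},Z)\leq\pi(x_{j},Y_{j})=F_{\pi}(Y_{j}),
\]
and the algorithm is correct.

For the same $Z$ and $j$, suppose that $Y_{i}\subsetneq Z$ and $x_{j}\in c(Y_{i})$. Then $Y_{i}\in K(x_{j},Y_{j})$, so $i\leq j$. Thus $Z$ was still in $\mathcal{U}$ when $Y_{i}$ was chosen, contrary to the maximality of $Y_{i}$. Therefore $x_{j}$ witnesses (\ref{free}) for the family of inspected sets. This family is free, and has at most $h$ members.

Conversely, let $\A$ be a free family of size $h$. Define
\[
\pi_{0}(x,S)=\left\{
\begin{array}{ll}
1, & x\in c(A)\text{ for some }A\in\A\text{ with }A\subsetneq S,\\
0, & \text{otherwise.}
\end{array}\right.
\]
This function is monotone, and (\ref{free}) says that $F_{\pi_{0}}=0$. For $A\in\A$, obtain $\pi_{A}$ from $\pi_{0}$ by setting $\pi_{A}(x,A)=1$ for all $x\in c(A)$. It is monotone, because $\pi_{0}(x,S)=1$ for these $x$ and all $S\supsetneq A$. The function $F_{\pi_{A}}$ is the indicator of $A$, so it is quasi-concave.

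Only an inspection of $A$ distinguishes $\pi_{A}$ from $\pi_{0}$. So on $\pi_{0}$ a deterministic algorithm must inspect every $A\in\A$, and a randomized one must inspect each of them with probability at least $1/3$.
\end{proof}

Thus, by (\ref{hw}), a class of set systems can be handled with polynomially many oracle calls if and only if its width is polynomially bounded. Example \ref{hard} shows that the duality of \cite{KL} does not ensure this, even on antimatroids. There is no conflict with \cite{EJC}, where the minimum is over the elements that can be \textit{added} to a set of an antimatroid. After complementation that is the case of a convex geometry.

The running time depends on one more condition, which involves no oracle.

\begin{corollary}
\label{time}Consider a class of set systems given by encodings of length at least $n$, with $c$ computable in polynomial time. Its linkage problem is solvable in polynomial time if and only if $w$ is polynomially bounded in the length of the encoding and the following question is decidable in polynomial time. Given $P\subseteq E$ and a list of pairs $(x_{j},Y_{j})$, does some $X\in\F^{+}$ with $X\supseteq P$ lie outside all the families $K(x_{j},Y_{j})$?
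\end{corollary}

\begin{proof}
The bound on $w$ is necessary by Theorem \ref{minmax}. Put $\pi(x,S)=0$ if $P\not\subseteq S$, or if $x=x_{j}$ and $S\subseteq Y_{j}$ for some $j$. Put $\pi(x,S)=1$ otherwise. This function is monotone, and $\max F_{\pi}=1$ exactly when the answer is positive.

Conversely, the question with $P=\varnothing$ tests whether $\mathcal{U}$ is non-empty. If it is, go through $E$ and add an element to $P$ whenever the answer stays positive. The final $P$ is a maximal member of $\mathcal{U}$. So each of the at most $nw$ iterations takes polynomial time.
\end{proof}

Now let $(E,\F)$ be a convex geometry and let $c=ex$. The greedy algorithm makes $n$ inspections for every $\pi$, so $h=n$ by Theorem \ref{minmax}. How many \textit{evaluations} are needed?

We keep extreme points on a stack, with the most recently exposed on top. A \textit{state} consists of a feasible set $S$ and a stack of some of its extreme points. There are two \textit{operations}.

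\begin{itemize}
\item If some point of $ex(S)$ is not on the stack, the next operation must \textit{push} such a point on top. Its \textit{weight} is $1$.
\item Otherwise we may \textit{remove} any element $x$ of the stack, from both the stack and $S$. The weight is the depth of $x$, where the top has depth $1$. The \textit{value} of the removal is $\pi(x,S)$, taken before $x$ is deleted.
\end{itemize}

By heritage, the elements left on the stack stay extreme. A \textit{run} is a sequence of operations that starts from $E$ and the empty stack. It is \textit{complete} if it reaches $S=\varnothing$. For every complete run,
\begin{equation}
\max F_{\pi}\leq\text{the largest value of a removal}. \label{weak}
\end{equation}
Indeed, let $x$ be the first element of $X\in\F^{+}$ to be removed, say from $S\supseteq X$. Then $x\in ex(X)$, and so $F_{\pi}(X)\leq\pi(x,X)\leq\pi(x,S)$.

The next proof splits a family of time intervals greedily into cliques. This device is borrowed from work on sorting under partial information \cite{HH}, which Berendsohn \cite{Ber} extended to antimatroids.

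\begin{proposition}
\label{weight}Every run has total weight at most $2\Lambda$.
\end{proposition}

\begin{proof}
Extend the run to a complete one. Let $I_{x}$ be the interval of states in which $x$ is on the stack. The total weight is $2n+N$, where $N$ counts the pairs in which one element is above the other when the latter is removed. For such a pair $\{x,y\}$, each of $I_{x},I_{y}$ contains an endpoint of the other.

Partition $E$ as follows. Let $B_{i}$ be a largest subset of $E-(B_{1}\cup\dots\cup B_{i-1})$ whose elements are on the stack in a common state. If $x\in B_{i}$, then each endpoint of $I_{x}$ lies in $I_{y}$ for at most $|B_{i}|-1$ other elements $y$ of $B_{i}\cup B_{i+1}\cup\cdots$. Hence $N\leq\sum_{i}2|B_{i}|(|B_{i}|-1)$, and $2n+N\leq2\sum_{i}|B_{i}|^{2}$. Ordered by the times of their states, the sets $B_{i}$ form a layering by Proposition \ref{layers}.
\end{proof}

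This already settles the \textit{threshold problem}, which asks whether $\max F_{\pi}\geq t$ for a given $t$. Whenever a removal is due, scan the stack from the top and remove the first $x$ with $\pi(x,S)<t$. If there is none, then $F_{\pi}(S)\geq t$. If the run is completed, the answer is negative by (\ref{weak}). A successful scan costs the weight of its removal, and a failed scan costs the weight of removing the bottom element. So $2\Lambda$ evaluations suffice.

In the linkage problem no threshold is known. Call a removal a \textit{record} if its value exceeds the values of all earlier removals in the run. It will be enough to make the greedy choice at the records. To do this cheaply we ignore the deep elements for a while, check them afterwards, and undo part of the run if necessary. The lost work is paid for by the weight of a deep removal.

\begin{proposition}
\label{advance}For each power of two $m$ there is a procedure $\mathrm{Advance}(m)$ that extends a given run using at most $m(2+7\log_{2}m)$ evaluations. If $W$ is the set of elements of depth greater than $2m$ when it is called, then

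(a) it appends at most $m$ operations, and none of them removes an element of $W$;

(b) the appended operations have total weight at least $m$, or the run is complete;

(c) an appended record made at a set $S$ has value at most $\pi(y,S)$ for all $y\in ex(S)-W$.
\end{proposition}

\begin{proof}
The value of each removal is stored with the run. $\mathrm{Advance}(1)$ does nothing if the run is complete, and makes a push if one is due. Otherwise it evaluates the elements of depth at most two and removes one of least value. Properties (a)--(c) hold.

For $m\geq2$ the procedure makes two rounds. We shall see that each round appends at most $m/2$ operations. An operation changes the depth of any remaining element by at most one. So at the start of either round the elements of $W$ have depth greater than $m$, and the stack has at most $5m/2$ other elements. Let $D$ consist of the elements outside $W$ that have depth greater than $m$ at this moment. Then $|D|\leq3m/2$.

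The round first calls $\mathrm{Advance}(m/2)$, for which the role of $W$ is played by $W\cup D$. Let the records appended by this call be made at the sets $S_{1}\supsetneq\dots\supsetneq S_{l}$, with values $v_{1}<\dots<v_{l}$. Here $0\leq l\leq m/2$. Say that $y\in D$ \textit{refutes} $j$ if
\[
\pi(y,S_{j})<v_{j}.
\]
As $j$ grows, the left side does not increase and the right side increases. So $y$ then refutes all larger indices.

Start with $j=l$. For each $y\in D$ in turn, decrease $j$ as long as $j\geq1$ and $y$ refutes $j$. This takes at most $|D|+l$ evaluations. At the end the refuted indices are exactly those greater than $j$.

If $j=l$, the round ends. If $j<l$, undo the record $j+1$ and everything after it. In its place remove an element $y\in D$ that minimizes $\pi(y,S_{j+1})$, and end the round. This takes $|D|$ more evaluations.

In both cases the round appends at most $m/2$ operations and removes no element of $W$. This proves (a). The records that are kept satisfy (c), by induction for the elements outside $W\cup D$, and because they are not refuted for the elements of $D$. The new removal, if any, has the least value among the elements of $D$. Its value is also less than $v_{j+1}$, which by induction is at most the value of any extreme point outside $W\cup D$. This proves (c).

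If nothing is undone, the round adds weight at least $m/2$ or ends with a complete run, by induction. Otherwise $y$ had depth greater than $m$ at the start of the round, and fewer than $m/2$ operations of the round precede its removal. So this removal alone has weight greater than $m/2$. This proves (b).

Finally, the number of evaluations satisfies $T(1)\leq2$ and $T(m)\leq2T(m/2)+7m$, because $2|D|+l\leq7m/2$. The stated bound follows.
\end{proof}

\begin{theorem}
\label{upper}One deterministic algorithm solves the linkage problem on every convex geometry with at most $3\Lambda(2+7\log_{2}n)$ evaluations. It runs in polynomial time, given a membership test for $\F$, and does not need to know $\Lambda$.
\end{theorem}

\begin{proof}
Let $M$ be the power of two with $n/2<M\leq n$. Starting from the empty run, call $\mathrm{Advance}(M)$ until the run is complete. In each of these calls $W=\varnothing$. If the last record is made at $S$, its value is $F_{\pi}(S)$ by (c). This is the largest value of a removal, so $S$ is optimal by (\ref{weak}).

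By (b) and Proposition \ref{weight}, the number of calls is at most $2\Lambda/M+1\leq3\Lambda/M$. Proposition \ref{advance} gives the bound on evaluations. Each call performs $O(M)$ operations, including those undone, and $ex(S)$ is found with $n$ membership tests. So the time is polynomial.
\end{proof}

By (\ref{weak}), the resulting order also minimizes the largest value of a removal. After complementation it therefore solves the minimax ordering problem of \cite{BF,Lawler} for complete orders.

We next show that no algorithm does much better, even one designed for a single geometry. The proof hides a random order in each layer.

\begin{proposition}
\label{game}There is a constant $k_{0}$ with the following property. Order a set $B$ of $k\geq k_{0}$ elements uniformly at random, and let $Z$ consist of its first $m=\lfloor k/3\rfloor$ elements. A player adaptively asks at most $q\leq k^{2}/100$ questions ``is $x$ the first element of $T$?'', where $x\in T\subseteq B$ and $|T|>k/2$. Then the probability that one of these sets $T$ is disjoint from $Z$ is at most $1/6$.
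\end{proposition}

\begin{proof}
Call a question \textit{winning} if $T\cap Z=\varnothing$. We may assume that the player is deterministic. We help the player by revealing an ordered initial segment $R$, which is empty at first. After a positive answer with $T\cap R=\varnothing$, we extend $R$ up to and including $x$. Before the first winning question we have $R\subseteq Z$. So a question with $T\cap R\neq\varnothing$ is not winning, and its answer is already known. Hence we may assume that, after any history, the player stops or asks a question with $T\cap R=\varnothing$.

Fix $s\leq q$ and $H\subseteq\{1,\dots,s-1\}$, and make the following experiment. Among the first $s-1$ questions, answer those with index in $H$ truthfully, and answer all others negatively without looking at the order. The experiment \textit{succeeds} if all answers in $H$ are positive and question $s$ is asked and is winning. If the player wins the real game, then some experiment succeeds for the same order.

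As long as the experiment has not failed, the order on $B-R$ is conditionally uniform. Consider a question $(x,T)$ with index in $H$. Until $T$ is met, each further element of the order avoids $T$ with conditional probability less than $1/2$, and equals $x$ with conditional probability less than $2/k$. So the probability of a positive answer that extends $R$ by exactly $j$ elements is at most $2^{2-j}/k$. For $\beta=3/2$ we have
\[
\sum_{j\geq1}\beta^{j}\,\frac{2^{2-j}}{k}=\frac{12}{k}.
\]
Thus the expectation of $\beta^{|R|}$ just before question $s$, counted as zero after a failure, is at most $(12/k)^{|H|}$. Question $s$ is winning with conditional probability at most $\min\{1,2^{|R|-m}\}\leq\beta^{|R|-m}$. So the experiment succeeds with probability at most $\beta^{-m}(12/k)^{|H|}$.

Summing over $s$ and $H$, we bound the probability of a win by
\[
q\beta^{-m}(1+12/k)^{q}\leq k^{2}\beta^{-\lfloor k/3\rfloor}e^{0.12k}.
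\]
This tends to zero, since $\frac{1}{3}\ln\beta>0.13$.
\end{proof}

\begin{theorem}
\label{lower}There is an absolute constant $\varepsilon>0$ such that, on every convex geometry, every randomized algorithm for the threshold problem or the linkage problem needs $\varepsilon\Lambda$ evaluations.
\end{theorem}

\begin{proof}
Let $Q$ be the cost of an algorithm that decides whether $\max F_{\pi}\geq1$. Take a layering $(B_{1},\dots,B_{p})$ with $\sum k_{i}^{2}=\Lambda$, where $k_{i}=|B_{i}|$, and put $X_{i}=B_{i}\cup\dots\cup B_{p}$. Order the elements of each layer uniformly at random, independently of the other layers. Let $Z_{i}$ consist of the first $\lfloor k_{i}/3\rfloor$ elements of $B_{i}$.

For $x\in B_{i}$ and $S\subseteq E$ write $T=(S\cup x)\cap B_{i}$. Put $\pi(x,S)=0$ if $S\subseteq X_{i}$ and at least one of the following holds:
\[
|T|\leq k_{i}/2,\qquad T\cap Z_{i}=\varnothing,\qquad x\text{ is the first element of }T.
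\]
Otherwise put $\pi(x,S)=1$. All these conditions persist when $S$ shrinks, so $\pi$ is monotone. Let $B_{i}$ be the first layer met by $X\in\F^{+}$, and let $x$ be the first element of $X\cap B_{i}$. Then $X\subseteq X_{i}$, so $\pi(x,X)=0$, and $x\in ex(X)$ by heritage. Hence $F_{\pi}=0$.

The set $N_{i}=X_{i}-Z_{i}$ is non-empty. It is feasible, as the intersection of $X_{i}$ and the sets $X_{i}-z$ with $z\in Z_{i}$. Obtain $\pi_{i}$ from $\pi$ by setting $\pi_{i}(x,N_{i})=1$ for all $x\in B_{i}-Z_{i}$. A proper superset $S$ of $N_{i}$ either is not contained in $X_{i}$, or meets $Z_{i}$ and has more than $k_{i}/2$ elements in $B_{i}$. In both cases $\pi(x,S)=1$ for these $x$. So $\pi_{i}$ is monotone. For $x\in B_{j}$ with $j>i$ we have $\pi(x,N_{i})=1$, since $N_{i}\not\subseteq X_{j}$. Therefore $F_{\pi_{i}}(N_{i})=1$.

Run the algorithm on $\pi$, and let $q_{i}$ count its evaluations with $x\in B_{i}$. It has to distinguish $\pi$ from $\pi_{i}$. So with probability at least $1/3$ it evaluates a pair $(x,N_{i})$ with $x\in B_{i}-Z_{i}$.

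Suppose that $k_{i}\geq k_{0}$, and fix the random choices of the algorithm and the orders of the other layers. Only the evaluations with $x\in B_{i}$, $S\subseteq X_{i}$ and $|T|>k_{i}/2$ depend on the order of $B_{i}$. Until one of these has $T\cap Z_{i}=\varnothing$, they are the questions of Proposition \ref{game}. The pairs $(x,N_{i})$ above are winning questions. So the probability that such a pair is evaluated and $q_{i}\leq k_{i}^{2}/100$ is at most $1/6$. It follows that $q_{i}>k_{i}^{2}/100$ with probability at least $1/6$, and the expectation of $q_{i}$ is at least $k_{i}^{2}/600$.

The layers with $k_{i}<k_{0}$ contribute at most $k_{0}n$ to $\Lambda$. Hence $Q\geq(\Lambda-k_{0}n)/600$. Theorem \ref{minmax} gives $Q\geq h/3=n/3$ as well. So $\Lambda\leq(600+3k_{0})Q$.
\end{proof}

Thus, on each convex geometry the threshold problem takes $\Theta(\Lambda)$ evaluations, and the algorithm of Theorem \ref{upper} is optimal up to a factor $O(\log n)$. On $2^{E}$ the quadratic cost of Mullat's algorithm is optimal up to a constant, even among randomized algorithms. In Example \ref{broom} the cost drops from order $n^{3/2}$ to $O(n\log n)$.

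Let us return to general set systems and take $c(X)=X$. The join-semilattices of \cite{MS} are the systems of width one, by Example \ref{unions}. Every fixed width turns out to be tractable. An \textit{interval test} decides, for given $P$ and $S$, whether some $X\in\F^{+}$ satisfies $P\subseteq X\subseteq S$.

\begin{theorem}
Let $c(X)=X$. Given an interval test, the linkage problem can be solved in $n^{w+O(1)}$ steps, without knowing $w$.
\end{theorem}

\begin{proof}
The procedure $\mathrm{Search}(P,S)$ repeats the following while the test for $P,S$ is positive. Find a maximal $Y\in\F^{+}$ with $P\subseteq Y\subseteq S$; this takes $n$ tests, as in Corollary \ref{time}. Inspect $Y$, and choose $x\in Y$ with $\pi(x,Y)=F_{\pi}(Y)$. Call $\mathrm{Search}(P\cup a,S)$ for each $a\in S-Y$. Then replace $S$ by $Y-x$.

We call $\mathrm{Search}(\varnothing,E)$ and return the best inspected set. Consider $X\in\F^{+}$ with $P\subseteq X\subseteq S$. If $X\not\subseteq Y$, it is passed to a recursive call. If $x\in X\subseteq Y$, then $F_{\pi}(X)\leq F_{\pi}(Y)$. Otherwise it is passed to the next iteration. So the result is optimal.

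A call has at most $n$ iterations and makes at most $n$ direct recursive calls, since each $a$ used then leaves $S$. Consider $d$ nested calls with current sets $Y_{1},\dots,Y_{d}$, starting from the outermost. For $j>i$ the set $Y_{j}$ lies in the current interval of call $i$ and is not contained in $Y_{i}$. So a union of two or more of these sets, with least index $i$, lies in that interval and properly contains $Y_{i}$. It is therefore infeasible. By Example \ref{unions} we get $d\leq w$, and there are at most $1+n+\dots+n^{w}$ calls.
\end{proof}

Our last application shows that tractability may depend on arithmetic. Fix a finite group $G$. A \textit{$G$-system} on $E=\{1,\dots,n\}$ is given by labels $g_{e}\in G$ and a set $R\subseteq G$. A set is feasible if the product of the labels of its elements, in increasing order, lies in $R$. Congruence conditions on $|X|$ are a special case.

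The algorithm below adapts the enumeration method of N\"{a}gele, Sudakov and Zenklusen \cite{NSZ}. For Horn formulas and abelian groups, Brakensiek, Gopi and Guruswami \cite{BGG} found the same dividing line, with hardness conditional on the Exponential Time Hypothesis. The use of two primes goes back to \cite{BBR,Grolmusz}.

\begin{theorem}
Let $c(X)=X$. If $|G|$ is a prime power, the linkage problem on $G$-systems is solvable in $n^{|G|+O(1)}$ steps. Otherwise, for infinitely many $n$, some $G$-system requires $n^{\Omega(\log n/\log\log n)}$ inspections, even with randomization.
\end{theorem}

\begin{proof}
Let $G$ be a $p$-group. Write $[\,\cdot\,]$ for the truth value of a statement. In the group algebra $\mathbf{F}_{p}G$, the product of the labels of $X$ is $\prod_{e\in E}(1+[e\in X](g_{e}-1))$. The ideal generated by the elements $g-1$ is nilpotent, as is well known for $p$-groups. It has dimension $|G|-1$, so its $|G|$-th power is zero. Adding the coefficients of the elements of $R$, we see that $[X\in\F]$ is a polynomial over $\mathbf{F}_{p}$ of degree less than $|G|$ in the variables $[e\in X]$. Equivalently,
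\[
[X\in\F]=\sum_{|T|<|G|}a_{T}[X\cap T=\varnothing],\qquad a_{T}\in\mathbf{F}_{p}.
\]

For each $T\subseteq E$ with $|T|<|G|$, run the greedy algorithm on $2^{E-T}$. Return the best member of $\F^{+}$ that is met.

Let $X^{\ast}$ be an inclusion-maximal optimal set. The family
\[
\mathcal{D}=\{X:X^{\ast}\subseteq X\subseteq E,\ \min_{x\in X}\pi(x,X)\geq F_{\pi}(X^{\ast})\}
\]
is closed under union, and $X^{\ast}$ is its only feasible member. For $T$ disjoint from $X^{\ast}$, let $C_{T}$ be the greatest member of $\mathcal{D}$ disjoint from $T$. The greedy algorithm on $2^{E-T}$ passes through $C_{T}$. Indeed, if $C_{T}\subsetneq S\subseteq E-T$, then a weakest element of $S$ has value below $F_{\pi}(X^{\ast})$, so it lies outside $C_{T}$.

Group the terms by $C_{T}$. For $X\in\mathcal{D}$ we get $[X\in\F]=\sum_{C}b_{C}[X\subseteq C]$, where $C$ runs over the distinct sets $C_{T}$. Some $b_{C}$ is non-zero, because $X^{\ast}$ is feasible. For a maximal such $C$ we have $[C\in\F]=b_{C}\neq0$. So $C=X^{\ast}$, and the algorithm is correct.

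Now let $g,g^{\prime}\in G$ have distinct prime orders $p,q$. Take a large power $P$ of $p$ and a power $Q$ of $q$ with $P<Q<qP$. Put $k=PQ-1$, and let $V$ be a set of size $k^{2}$. Let $E$ consist of the $n_{1}$ subsets of $V$ of size $P-1$, labelled $g$, followed by the $n_{2}$ subsets of size $Q-1$, labelled $g^{\prime}$. Put $R=\{g^{n_{1}-1}(g^{\prime})^{n_{2}-1}\}$.

For $U\subseteq V$ let $A_{U}=\{e\in E:e\not\subseteq U\}$. The subgroups generated by $g$ and $g^{\prime}$ meet trivially, so $A_{U}$ is feasible exactly when
\[
\binom{|U|}{P-1}\equiv1\pmod p\quad\text{and}\quad\binom{|U|}{Q-1}\equiv1\pmod q.
\]
By Lucas' theorem this means that $|U|\equiv-1\pmod{PQ}$. Since $A_{U}\cup A_{U^{\prime}}=A_{U\cap U^{\prime}}$, the sets $A_{U}$ with $|U|=k$ form a free antichain. Its size is $\binom{k^{2}}{k}\geq k^{k}$. Here $\log n=\Theta(P\log P)$ and $k\log k=\Theta(P^{2}\log P)$, so Theorem \ref{minmax} gives the bound.
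\end{proof}

\section{Conclusion}

The number of inspections needed to maximize $F_{\pi}$ is a combinatorial invariant of the set system, and it is polynomial exactly when the width is. On convex geometries the number of evaluations is governed by $\Lambda$, and the greedy algorithm can be improved by a polynomial factor.

We do not know whether the factor $\log n$ in Theorem \ref{upper} is necessary. Outside convex geometries our results place the number of evaluations only between $h/3$ and $nh$. It remains to find a parameter that plays the role of $\Lambda$ there.

\end{document}
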